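# Out-of-Domain Unlabeled Data Saves Exponentially Many Labels in Robust Learning of Log-Sobolev Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Wasserstein-robust classification in $\mathbb R^d$ from $m$ labeled samples and $n$ unlabeled samples whose marginal is shifted by $\alpha$ in Wasserstein distance. The features follow a mixture of a fixed number of clusters, each satisfying a logarithmic Sobolev inequality with constant $\kappa$. The labels are arbitrary. We show that, given enough unlabeled data, a number of labels polynomial in $d$ suffices to compete with *all* classifiers to any fixed accuracy, up to an error proportional to $\alpha$. Without unlabeled data, the worst case requires $e^{\Omega(d)}$ labels. More precisely, for at least two clusters, a robustness parameter $\gamma\ge\kappa^{-1/2}$, large $d$, $d\le m\le e^{\sqrt d}$ and $n\ge d^{2d}$, the minimax excess robust risk over randomized classifiers is of order
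$$\min\Big\{1,\ \gamma\sqrt{\kappa\log d/\log m}+\gamma\alpha\Big\}.$$
For a model whose robust losses have pseudo-dimension $p$, $O(p)$ unlabeled samples suffice at fixed accuracy, and the number of labels does not depend on $p$. The polynomial label bound fails if the log-Sobolev inequality is weakened to dimension-free Gaussian concentration. The results are statistical, and our estimator is not computationally efficient.

## 1 Introduction

Robust classifiers can need many more samples than ordinary ones, and unlabeled data is the usual remedy. Such data is often gathered outside the target domain. Saberi et al. (2024) proved that it can still improve generalization when the shift is small in Wasserstein distance. They attribute the gain to a cluster assumption, and they establish it for linear classifiers and two Gaussian classes.

That model has few parameters, so labels alone already learn it at polynomial cost. The stakes are higher when the clusters have unknown shapes, the labels need not follow the clusters, and the model is very large. Standard supervised bounds then grow with the size of the model, up to an exponential in $d$. How much of this cost can be paid with out-of-domain unlabeled data?

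For log-Sobolev clusters and fixed accuracy, we show that all but a polynomial part of it can. Robust losses are Lipschitz functions of the features, whatever the classifier. Under a log-Sobolev mixture, all Lipschitz functions lie near a single linear space of dimension $\mathrm{poly}(d)$. Hence there are few essentially different losses. Unlabeled data reveals which losses are alike, and this information survives a Wasserstein shift. Labels are needed only to choose among the rest.

Sections 1.1–1.3 cover earlier work, contributions and notation. Section 2 states the problem, Section 3 the method, and Section 4 the guarantees. Section 5 concludes, and the appendices contain the proofs.

### 1.1 Prior works

Schmidt et al. (2018) found a polynomial gap between standard and robust sample complexity in a Gaussian model. Carmon et al. (2019) and Alayrac et al. (2019) closed it with unlabeled data. Deng et al. (2021) and Saberi et al. (2024) allowed that data to be out of domain. Distribution-free bounds for robust learning, with or without unlabeled data, depend on VC-type dimensions of the model (Attias et al., 2022; Hanneke & Shaeiri, 2026). These dimensions are infinite for the class of all classifiers.

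Learning from a cover built with the marginal goes back to Benedek & Itai (1991); see also Balcan & Blum (2010). Our estimator is of this type. Large gaps between supervised and semi-supervised learning are known for specially constructed families (Dudley et al., 1994; Göpfert et al., 2019; Attias et al., 2022). Analyses based on clusters or expansion assume that labels are nearly constant on well-connected regions (Rigollet, 2007; Wei et al., 2021; HaoChen et al., 2021). We bound the size of the cover for every log-Sobolev mixture, with no condition on the labels.

The closest mathematical work is Bizeul & Klartag (2025). They obtain the squared-error rate $\log d/\log m$ for Lipschitz regression under the Gaussian measure, and under log-concave measures that admit equally good polynomial approximation. Our lower bound on labels uses their idea of smoothing a random polynomial. Our clusters need not be log-concave or have densities, and supervised learning on them is exponentially hard.

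It is known that hypercontractivity constrains the spectrum of a Markov generator (Diaconis & Saloff-Coste, 1996; Milman, 2018). We combine this idea with a discretization that preserves Lipschitz functions, which avoids any assumption of curvature or of a finite state space.

### 1.2 Main contributions

(i) Theorem 4.1 shows that under any log-Sobolev mixture, all Lipschitz functions are nearly linear in a common set of features. At fixed accuracy, each cluster contributes $\mathrm{poly}(d)$ features.

(ii) Theorem 4.2 turns this into a generalization bound for any family of bounded Lipschitz losses and any labels. The size of the model enters only through $n$. Theorem 4.4 shows that, in the parameter range stated there, the dependence on $m,d,\gamma,\kappa$ and $\alpha$ is optimal up to a constant.

(iii) Theorem 4.5 shows that the unlabeled samples cannot be dropped, and that the worst-case saving in labels is exponential. Theorem 4.6 shows that concentration of measure cannot replace the log-Sobolev inequality.

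### 1.3 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal W_1$ for the associated Wasserstein distance. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *classifier* is a measurable $f:\mathbb R^d\to[-1,1]$, which predicts $+1$ with probability $(1+f(x))/2$. Its error is $\ell(x,y;f)=(1-yf(x))/2$.

**Definition 1.1 (Robust loss).** As in Saberi et al. (2024), for $\gamma>0$ let
$$\phi_\gamma(x,y;f)=\sup_z\big\{\ell(z,y;f)-\gamma\|z-x\|\big\},\qquad R_\gamma(f,P)=\mathbb E_P\,\phi_\gamma(X,y;f).$$

More generally, a *$\gamma$-Lipschitz loss* is a function $g:\mathbb R^d\times\{\pm1\}\to[0,1]$ that is $\gamma$-Lipschitz in $x$. Its risk is $R(g,P)=\mathbb E_Pg$. For every $f$, the function $\phi_\gamma(\cdot,\cdot;f)$ is such a loss. Moreover $\phi_\gamma\ge\ell$, with equality when $f$ is $2\gamma$-Lipschitz.

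**Definition 1.2 (Log-Sobolev mixtures).** A probability measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\kappa)$ if
$$\mathbb E_\mu[\psi^2\log\psi^2]-\mathbb E_\mu[\psi^2]\log\mathbb E_\mu[\psi^2]\le2\kappa\,\mathbb E_\mu\|\nabla\psi\|^2$$
for all smooth, bounded, Lipschitz $\psi$. We write $\mathcal M(K,\kappa)$ for the set of mixtures of at most $K$ such measures.

Examples of clusters are Gaussians with covariance at most $\kappa I$, all $\kappa^{-1}$-strongly log-concave measures, and the output of any $\sqrt\kappa$-Lipschitz generator applied to standard Gaussian noise of any dimension. We require no separation between clusters and no lower bound on their weights.

## 2 Problem definition

Let $P_0$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and let $P_{1,X}$ be any distribution with $\mathcal W_1(P_{0,X},P_{1,X})\le\alpha$. The learner receives independent samples
$$S_0=\{(X_i,y_i)\}_{i=1}^m\sim P_0^m,\qquad S_1=\{X'_j\}_{j=1}^n\sim P_{1,X}^n.$$
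Our cluster assumption is
$$\mathcal W_1(P_{0,X},\mu)\le\beta\quad\text{for some }\mu\in\mathcal M(K,\kappa).\tag{1}$$
The conditional law $P_0(y\mid X)$ is arbitrary.

The learner is given a family $\mathcal L$ of $\gamma$-Lipschitz losses and seeks one with nearly minimal risk under $P_0$. The main example is $\mathcal L=\{\phi_\gamma(\cdot,\cdot;f):f\in\mathcal H\}$. Here $\mathcal H$ may be a parametric model, all deterministic classifiers, or all classifiers.

## 3 Proposed method: selection from an out-of-domain net

For a distribution $\nu$ on $\mathbb R^d$, define
$$\rho_\nu(g,g')=\mathbb E_{X\sim\nu}\max_{y=\pm1}|g(X,y)-g'(X,y)|.$$
Let $\hat\rho$ be this distance under the empirical distribution of $S_1$. Computing it requires no labels.

**Definition 3.1 (Net estimator).** Fix an integer budget $N\ge1$ and put $B=(16m)^N+1$.

1. Choose $g_1\in\mathcal L$. For $j<B$, choose $g_{j+1}\in\mathcal L$ whose $\hat\rho$-distance from $\{g_1,\dots,g_j\}$ is at least half the supremum of that distance over $\mathcal L$.
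2. For $g\in\mathcal L$, let $\pi(g)$ be a $\hat\rho$-nearest point among $g_1,\dots,g_B$. Estimate the risk of $g$ by $\hat R(g)=\frac1m\sum_i\pi(g)(X_i,y_i)$.
3. Output the element $\hat g$ of the net with the smallest empirical risk on $S_0$, together with its classifier.

The estimator does not use $\alpha$, $\beta$, $\kappa$ or $\mu$. Families of bounded $\gamma$-Lipschitz functions are separable under locally uniform convergence, so all choices can be made measurably from a countable subfamily.

## 4 Theoretical guarantees and generalization bounds

The first theorem explains why a small net suffices.

**Theorem 4.1 (A common representation for Lipschitz functions).** *Let $\mu\in\mathcal M(K,\kappa)$.*

*(a) For every real $k\ge1$ and $\eta\in(0,1]$, there is a subspace $V\subset L^2(\mu)$ with*
$$\dim V\le K\eta^{-2}\big(Cd\log(2d/\eta)\big)^k$$
*such that every $1$-Lipschitz function is within $L^2(\mu)$-distance $\sqrt\kappa\,(k^{-1/2}+\eta)$ of $V$.*

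*(b) For every integer $N\ge K$, there is a subspace of dimension at most $N$ for which this distance is at most $C\sqrt\kappa\,\omega_N$, where*
$$\omega_N=\sqrt{\log(2d\Lambda)/\Lambda},\qquad\Lambda=\log(eN/K).$$

The proof is in Appendix B.1. For the standard Gaussian and a fixed integer $k$, Hermite expansion gives error $k^{-1/2}$ with about $d^{k-1}$ features. Every log-Sobolev measure therefore obeys nearly the same bound, with features adapted to the measure.

The size of the model enters the next theorem only through
$$u_n=\mathbb E\sup_{g,g'\in\mathcal L}\big|\hat\rho(g,g')-\rho_{P_{1,X}}(g,g')\big|.$$

**Theorem 4.2 (Generalization bound).** *In the setting of Section 2, let $N\ge K$. With probability at least $1-\delta$,*
$$\sup_{g\in\mathcal L}|\hat R(g)-R(g,P_0)|\le\Delta\qquad\text{and}\qquad R(\hat g,P_0)\le\inf_{g\in\mathcal L}R(g,P_0)+2\Delta,$$
*where*
$$\Delta=C\left(\gamma\sqrt\kappa\,\omega_N+\gamma(\alpha+\beta)+\sqrt{\frac{N\log(2m)+\log(2/\delta)}m}+u_n+\sqrt{\frac{\log(2/\delta)}n}\right).$$

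**Corollary 4.3 (Sample sizes).** *In the same setting, let $\epsilon\in(0,1/2)$, $k=\lceil\gamma^2\kappa/\epsilon^2\rceil$ and $N=K(2dk)^k$. Suppose that*
$$m\ge\epsilon^{-2}\big(N\log(N/\epsilon)+\log(2/\delta)\big).$$
*Then $\Delta\le C(\epsilon+\gamma\alpha+\gamma\beta)$ in each of the following cases.*

*(a) For each $y$, the class $\{g(\cdot,y):g\in\mathcal L\}$ has pseudo-dimension at most $p$, and $n\ge\epsilon^{-2}(p+\log(2/\delta))$.*

*(b) The family $\mathcal L$ is arbitrary, and $n\ge\epsilon^{-2}\big(K(1+4\gamma\sqrt{\kappa d}/\epsilon^2)^d+\log(2/\delta)\big)$.*

Both are proved in Appendix B.2. Two further choices of $\mathcal L$ are useful.

*Pointwise attacks and ordinary error.* For $r\ge0$ and $\tau>0$, consider the loss
$$\sup_z\big\{\ell(z,y;f)-(\|z-x\|-r)_+/\tau\big\}.$$
It is $\tau^{-1}$-Lipschitz and lies between the adversarial losses at radii $r$ and $r+\tau$. So the adversarial risk of the output at radius $r$ is at most the best adversarial risk at radius $r+\tau$, plus $2\Delta$ with $\gamma=1/\tau$. The case $r=0$ bounds the non-robust error.

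*Estimating the joint law.* Let $\mathcal L$ contain all $\gamma$-Lipschitz losses. Choose a distribution $\hat P$ that minimizes $\sup_g|R(g,\hat P)-\hat R(g)|$ to within $1/m$. By Kantorovich duality, $\hat P$ is within $2\Delta+1/m$ of $P_0$ in the Wasserstein distance with cost $\min\{1,\gamma\|x-x'\|+\mathbf 1(y\ne y')\}$.

We now turn to lower bounds. Let $\mathcal E(m,n,\alpha)$ be the minimax value of
$$\mathbb E\,R_\gamma(\hat f,P_0)-\inf_fR_\gamma(f,P_0),$$
where $f$ ranges over all classifiers. The worst case is taken over all $P_0$ with $P_{0,X}\in\mathcal M(K,\kappa)$ and all $P_{1,X}$ within distance $\alpha$ of $P_{0,X}$. Below, $d_0$ and $T_0$ are universal constants.

**Theorem 4.4 (Minimax rate).** *Let $d\ge d_0$, $\gamma\sqrt\kappa\ge1$, $d\le m\le e^{\sqrt d}$ and $2\le K\le m^{1/4}$. For every $n$ and $\alpha\ge0$,*
$$\mathcal E(m,n,\alpha)\ge c\min\left\{1,\ \gamma\sqrt{\frac{\kappa\log d}{\log m}}+\gamma\alpha\right\}.$$
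*If $n\ge d^{2d}$, the net estimator with $N=\lceil\sqrt m\rceil$ attains this rate up to a universal constant.*

Thus the exponent $\gamma^2\kappa/\epsilon^2$ in Corollary 4.3 has the right order. The cost $\gamma\alpha$ of the shift persists even with $e^{\sqrt d}$ labels.

**Theorem 4.5 (The unlabeled samples are needed).** *Let $d\ge d_0$, $\gamma\sqrt\kappa\ge1$, and let $T$ be an integer with $T_0\le T\le e^{cd}$. There is a finite class $\mathcal H$ with $\log|\mathcal H|\le CT\log T$ for which the following holds. For every learner with $m+n\le T$, proper or not, there is a $P_0$ whose two class-conditional laws satisfy $\mathrm{LSI}(\kappa)$ and for which, even with $P_{1,X}=P_{0,X}$,*
$$\mathbb E\,R_\gamma(\hat f,P_0)\ge\min_{f\in\mathcal H}R_\gamma(f,P_0)+c.$$
*In particular, $\mathcal E(m,n,0)\ge c$ whenever $K\ge2$ and $m+n\le e^{cd}$.*

To see the separation, fix $\gamma\sqrt\kappa\ge1$ and a small constant accuracy. A supervised learner needs more than $T$ labels for this class, and $T$ may be exponential in $d$. The net estimator needs $O(T\log T)$ unlabeled samples and $d^{O(1)}$ labels, with an exponent independent of $T$. It also tolerates a shift $\alpha$ equal to a small constant times $1/\gamma$.

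One might expect concentration of Lipschitz functions, as assumed by Bubeck & Sellke (2021), to be enough. Even its strongest form is not. That form is Talagrand's inequality
$$\mathcal W_2^2(\nu,\mu)\le C\,\mathrm{KL}(\nu\|\mu)\quad\text{for all }\nu,\tag{2}$$
which is equivalent to dimension-free Gaussian concentration (Gozlan, 2009).

**Theorem 4.6 (Concentration does not suffice).** *For $d\ge d_0$, there is a measure $\mu$ on the unit ball of $\mathbb R^d$ that satisfies the Poincaré inequality with constant $1$, satisfies (2), and has the following property. For $\gamma\ge1$, every learner that knows $P_{0,X}=\mu$ and receives $m\le e^{d/16}/8$ labels has expected excess robust risk at least $1/8$ for some labeling.*

Theorems 4.4–4.6 are proved in Appendices B.3–B.6.

## 5 Conclusion

For log-Sobolev mixtures at fixed accuracy, the part of the sample complexity that grows with the model can be supplied by slightly shifted unlabeled data. In the range of Theorem 4.4, the remaining cost in labels has the same order of exponent as for a single known Gaussian.

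Our rates concern a nonparametric family, and they do not improve the parametric rates available for two Gaussian classes. We leave two questions open. The first is to close the gap between $e^{cd}$ and $d^{2d}$ unlabeled samples for the class of all classifiers. The second is to identify models for which the net can be replaced by an efficiently computed representation.

## Appendix A: Auxiliary lemmas

The first lemma collects standard facts; see Bakry et al. (2014, Chapter 5).

**Auxiliary Lemma 1.** *Let $\mu$ satisfy $\mathrm{LSI}(\kappa)$.*

*(a) The Poincaré inequality $\mathrm{Var}_\mu\psi\le\kappa\,\mathbb E_\mu\|\nabla\psi\|^2$ holds, so $\mathbb E\|X-\mathbb EX\|^2\le\kappa d$. Every $1$-Lipschitz $F$ has variance at most $\kappa$ and satisfies $\mu(|F-\mathbb EF|>t)\le2e^{-t^2/(2\kappa)}$.*

*(b) The convolution $\mu*\mathcal N(0,s^2I)$ satisfies $\mathrm{LSI}(\kappa+s^2)$. Also, any $L$-Lipschitz image of a standard Gaussian satisfies $\mathrm{LSI}(L^2)$.*

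*(c) (Gross's theorem.) Suppose $\kappa=1$ and $\mu$ has a smooth positive density. Let $\mathsf A\ge0$ be the self-adjoint operator of the Dirichlet form $\mathbb E_\mu\|\nabla\psi\|^2$, whose form domain contains the Lipschitz functions. Then $\|e^{-t\mathsf A}\psi\|_q\le\|\psi\|_2$ for $q=1+e^{2t}$.*

**Auxiliary Lemma 2.** *Let $\xi$ be a centered Gaussian process with covariance $\mathcal C$, observed at $x_1,\dots,x_T$ with independent standard Gaussian noise. The conditional law of $\xi(x)$ is Gaussian, with a variance that depends only on the locations. Its mean $b$ satisfies $\mathbb Eb^2\le\sum_i\mathcal C(x,x_i)^2$.*

*Proof.* Put $z=(\mathcal C(x,x_i))_i$ and $\Sigma=(\mathcal C(x_i,x_j))_{i,j}$. Gaussian conditioning gives $\mathbb Eb^2=z^\top(\Sigma+I)^{-1}z\le\|z\|^2$. ∎

Multiplying all features by $s$ changes $(\kappa,\alpha,\gamma)$ into $(s^2\kappa,s\alpha,\gamma/s)$. We use this to normalize $\kappa$.

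## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 4.1

First take $K=\kappa=1$ and suppose that $\mu$ has a smooth positive density. We will include the constants in $V$, so let $F$ be $1$-Lipschitz with mean zero. Auxiliary Lemma 1(a) gives $\|F\|_2\le1$ and $\|F\|_4\le2$.

**Step 1: discretization.** The ball of radius $\sqrt d/\eta^2$ about the mean of $\mu$ has mass at least $1-\eta^4$. Partition it into cells of diameter at most $\eta$, and add its complement as one more cell. By the volume bound, the number of cells can be taken to be at most
$$M=(6\sqrt d/\eta^3)^d.$$
Discard null cells, and let $\mathsf E$ be conditional expectation on this partition. Cauchy–Schwarz on the outer cell gives
$$\|F-\mathsf EF\|_2^2\le\eta^2+\|F\|_4^2\,\eta^2\le5\eta^2.\tag{3}$$

**Step 2: low frequencies.** Let $\Pi$ be the spectral projection of $\mathsf A$ onto $[0,k]$. We do not assume that its rank is finite. The spectral theorem gives
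$$\|F-\Pi F\|_2^2\le k^{-1}\,\mathbb E_\mu\|\nabla F\|^2\le k^{-1}.\tag{4}$$
Every $\psi$ in the range of $\Pi$ can be written as $e^{-t\mathsf A}\psi'$ with $\|\psi'\|_2\le e^{kt}\|\psi\|_2$. By Gross's theorem, $\|\psi\|_q\le(q-1)^{k/2}\|\psi\|_2$ for all $q\ge2$. Hölder's inequality now gives, for every measurable set $D$,
$$\|\Pi\mathbf 1_D\|_2=\sup_{\psi=\Pi\psi,\ \|\psi\|_2\le1}\langle\psi,\mathbf 1_D\rangle\le q^{k/2}\mu(D)^{1-1/q}.$$

**Step 3: the product of the two projections.** The normalized indicators of the cells $D_j$ form an orthonormal basis of the range of $\mathsf E$. Take $q=2\log M>2$. Then
$$\|\mathsf E\Pi\|_{\rm HS}^2=\sum_j\frac{\|\Pi\mathbf 1_{D_j}\|_2^2}{\mu(D_j)}\le q^k\sum_j\mu(D_j)^{1-2/q}\le q^kM^{2/q}=e\,q^k.$$
Hence $\mathsf E\Pi$ has at most $e\,q^k/\eta^2$ singular values above $\eta$. Let $V$ be spanned by the corresponding left singular vectors and the constants.

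Since $\|F\|_2\le1$, the function $\mathsf E\Pi F$ is within $\eta$ of $V$. Also
$$F-\mathsf E\Pi F=(F-\mathsf EF)+\mathsf E(F-\Pi F).$$
By (3) and (4), $F$ is within $k^{-1/2}+4\eta$ of $V$.

**Step 4: general clusters.** Let $\mu$ be any measure satisfying $\mathrm{LSI}(1)$. Apply Steps 1–3, after rescaling, to $\mu_s=\mu*\mathcal N(0,s^2I)$, and call the resulting space $V_s$. For a standard Gaussian $\zeta$, the map $\mathsf T\psi(x)=\mathbb E\psi(x+s\zeta)$ is a contraction from $L^2(\mu_s)$ to $L^2(\mu)$, and $|\mathsf TF-F|\le s\sqrt d$. So every $1$-Lipschitz function is within
$$\sqrt{1+s^2}\,(k^{-1/2}+4\eta)+s\sqrt d$$
of $\mathsf TV_s$. For small $s$, this is at most $k^{-1/2}+5\eta$. Replacing $\eta$ by $\eta/5$ and rescaling proves (a) for $K=1$.

**Step 5: mixtures.** Let $\mu=\sum_jw_j\mu_j$, let $V_j$ be the space for $\mu_j$, and put $r_j=w_j\,d\mu_j/d\mu$. Since $\sum_jr_j=1$, Jensen's inequality gives, for $v_j\in V_j$,
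$$\Big\|F-\sum_jr_jv_j\Big\|_{L^2(\mu)}^2\le\sum_jw_j\|F-v_j\|_{L^2(\mu_j)}^2.\tag{5}$$
Thus $V=\sum_jr_jV_j$ proves (a).

For (b), put $k=\Lambda/(C_1\log(2d\Lambda))$ with $C_1$ a large universal constant. If $k\ge1$, use (a) with $\eta=k^{-1/2}$. The error is $2\sqrt{\kappa/k}$, and the dimension is at most
$$K(Cdk)^{2k}\le Ke^{\Lambda/2}\le N.$$
If $k<1$, use the span of the $r_j$. By (5) and Auxiliary Lemma 1(a), the error is at most $\sqrt\kappa\le\sqrt{\kappa/k}$. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

The function $x\mapsto\max_y|g(x,y)-g'(x,y)|$ takes values in $[0,1]$ and is $2\gamma$-Lipschitz. Therefore
$$|\rho_\nu(g,g')-\rho_{\nu'}(g,g')|\le2\gamma\,\mathcal W_1(\nu,\nu').\tag{6}$$
Let $U=\sup_{g,g'}|\hat\rho-\rho_{P_{1,X}}|$. By the bounded differences inequality, with probability at least $1-\delta/2$,
$$U\le u_n+\sqrt{\log(2/\delta)/(2n)}.$$

**The net has a small radius.** Let $r=\sup_g\hat\rho(g,\pi(g))$. The covering radius cannot increase as the net grows, so $\hat\rho(g_i,g_j)\ge r/2$ for all $i\ne j$.

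Take $\mu$ from (1) and $V$ from Theorem 4.1(b). Map each loss to the orthogonal projections of $g(\cdot,+1)$ and $g(\cdot,-1)$ onto $V$. The image lies in a Euclidean ball of radius $\sqrt2$ and dimension at most $2N$. The number of points in such a ball with mutual distances above $m^{-1/2}$ is at most
$$(1+2\sqrt{2m})^{2N}\le(16m)^N<B.$$
So two elements of the net have images within $m^{-1/2}$ of each other. For this pair,
$$\rho_\mu(g_i,g_j)\le\Big(\sum_y\|g_i(\cdot,y)-g_j(\cdot,y)\|_{L^2(\mu)}^2\Big)^{1/2}\le m^{-1/2}+C\gamma\sqrt\kappa\,\omega_N.$$
Applying (6) yields
$$r/2\le m^{-1/2}+C\gamma\sqrt\kappa\,\omega_N+2\gamma(\alpha+\beta)+U.$$

**The labels evaluate the net.** Whatever the law of the labels,
$$|R(g,P_0)-R(\pi(g),P_0)|\le\rho_{P_{0,X}}(g,\pi(g))\le r+U+2\gamma\alpha.$$
The net is independent of $S_0$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all its empirical risks are within $s=\sqrt{\log(4B/\delta)/(2m)}$ of their means. Combining these bounds proves the first assertion of Theorem 4.2, with $s\le\Delta$. The second follows because $R(\hat g,P_0)\le\hat R(g)+s$ for every $g$. ∎

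**Proof of Corollary 4.3.** Here $\Lambda=1+k\log(2dk)$, so $\omega_N\le Ck^{-1/2}$ and $\gamma\sqrt\kappa\,\omega_N\le C\epsilon$. The assumptions on $m$ and $n$ bound the two explicit sampling terms by $C\epsilon$. It remains to bound $u_n$.

In case (a), use the identity $\max(|a|,|b|)=(|a+b|+|a-b|)/2$. Symmetrization and contraction bound $u_n$ by a constant times the sum of the Rademacher complexities of the two classes $\{g(\cdot,y)\}$. Each is at most $C\sqrt{p/n}$.

In case (b), couple $S_1$ with an i.i.d. sample from $\mu$, at expected distance at most $\alpha+\beta$ per point. This changes the expected supremum by at most $4\gamma(\alpha+\beta)$. The balls of radius $\sqrt{\kappa d}/\epsilon$ about the cluster means have total $\mu$-mass at least $1-\epsilon^2$. Partition their union into at most
$$M'=K(1+4\gamma\sqrt{\kappa d}/\epsilon^2)^d$$
cells of diameter at most $\epsilon/\gamma$. A $2\gamma$-Lipschitz function varies by at most $2\epsilon$ on each cell. The expected $\ell_1$ error of the empirical cell masses is at most $\sqrt{M'/n}$. Hence
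$$u_n\le4\gamma(\alpha+\beta)+6\epsilon+\sqrt{M'/n},\tag{7}$$
which completes the proof. ∎

### B.3 A hard family of log-Sobolev classes

We place the two classes on opposite sides of a Gaussian cloud, along a direction that varies unpredictably with position.

**Lemma B.1.** *There are universal constants $c_1>0$, $L\ge4$ and $h_0$ with the following property. Let $h\ge h_0$, $d\ge2h$, $0<a\le1/L$ and $1\le T\le e^{c_1h}$. There are distributions $P^1,\dots,P^J$, with $\log J\le13hT$, such that:*

*(a) All class-conditional laws satisfy $\mathrm{LSI}(9)$, and $\mathcal W_1(P^j_X,Q)\le2a$ for one fixed Gaussian $Q$.*

*(b) For every $\gamma>0$, there are $2\gamma$-Lipschitz classifiers $f_j$ with*
$$\frac1J\sum_j\mathbb E_{P^j}[yf_j(X)]\ge\frac\lambda2,\qquad\lambda=\min\{1,\gamma a/24\}.$$

*(c) If $j$ is uniform, every learner given $T$ labeled samples from $P^j$ has $\mathbb E[y\hat f(X)]\le e^{-c_1h}$ on a fresh sample from $P^j$.*

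*Proof.* Work in $\mathbb R^h\times\mathbb R^h$ and set the remaining coordinates to zero.

**A random Lipschitz direction.** Let $\xi=(\xi_1,\dots,\xi_h)$ consist of independent smooth centered Gaussian processes on $\mathbb R^h$ with covariance $\exp(-\|u-u'\|^2/2)$. Put $w=\xi/\sqrt h$ and
$$G_w=\Big\{u:\ \tfrac12\le\|w(u)\|\le2,\ \sup_{\|u'-u\|\le1}\|\nabla w(u')\|_{\rm op}\le L\Big\}.$$
For a suitable $L$, each fixed $u$ satisfies
$$\mathbb P(u\notin G_w)\le Ce^{-ch}.\tag{8}$$

Indeed, the condition on $\|w(u)\|$ is a chi-squared tail bound. For the other condition, consider the Gaussian process $\langle z,\nabla\xi(u')z'\rangle$, indexed by unit vectors $z,z'$ and by $\|u'-u\|\le1$. It has variance one. Second derivatives of $\xi_i$ in unit directions have variance at most $3$, so its $L^2$ increments are at most a constant times the Euclidean distance between indices. Dudley's inequality bounds its expected supremum by $C\sqrt h$. Gaussian concentration then gives (8).

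On $G_w$, the map $w$ is $L$-Lipschitz: use the derivative bound for points within distance one, and $\|w\|\le2$ otherwise. Kirszbraun's theorem, followed by projection onto the ball of radius $2$, extends $w|_{G_w}$ to an $L$-Lipschitz map $\tilde w$ on $\mathbb R^h$ with $\|\tilde w\|\le2$.

**The distributions.** Let $y$ be a uniform sign and let $u,\zeta\sim\mathcal N(0,I_h)$, all independent. Define $P^{\tilde w}$ by
$$X=(u,v),\qquad v=a\big(y\,\tilde w(u)+\zeta/\sqrt h\big).$$
For each $y$, the map $(u,\zeta)\mapsto X$ is $3$-Lipschitz. Let $Q$ be the law of $(u,a\zeta/\sqrt h)$. Then (a) holds for every realization.

Next define
$$A_y=\{(u,v):\ \|v\|\le4a,\ y\langle v,\tilde w(u)\rangle\ge a/8\}.$$
If $x=(u,v)\in A_{+1}$ and $x'=(u',v')\in A_{-1}$, then
$$a/4\le\langle v-v',\tilde w(u')\rangle+\langle v,\tilde w(u)-\tilde w(u')\rangle\le6\|x-x'\|.$$
So the function equal to $y\lambda$ on $A_y$ extends to a $2\gamma$-Lipschitz function $f$ with $|f|\le\lambda$.

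We have $X\in A_y$ whenever $u\in G_w$, $\|\zeta\|\le2\sqrt h$ and $|\langle\zeta,\tilde w(u)\rangle|\le\sqrt h/8$. Let $\varepsilon_w$ be the standard Gaussian mass of the complement of $G_w$. It follows that
$$\mathbb E_{P^{\tilde w}}[yf(X)]\ge\lambda\,(1-2\varepsilon_w-Ce^{-ch}).\tag{9}$$

**The ideal model is hard to learn.** Define $P^w$ in the same way, with $w$ in place of $\tilde w$. Let $\mathsf M=\mathbb E_w(P^w)^{T+1}$ be the joint law of the training set and the test point.

Under $\mathsf M$, a training sample reveals $\sqrt h\,y_iv_i/a$, which is $\xi(u_i)$ plus standard Gaussian noise. By Auxiliary Lemma 2, at the test location $u$ the vector $\xi(u)$ has conditional law $\mathcal N(b,sI)$ for some $s\ge0$, where
$$\mathbb E\|b\|^2\le hT\,\mathbb Ee^{-\|u-u_1\|^2}=hT\,5^{-h/2}.$$
Given $y$ as well, the test vector $\sqrt h\,v/a$ has law $\mathcal N(yb,(1+s)I)$. The total variation distance between these two laws is at most $\|b\|$. So every learner satisfies
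$$\mathbb E_{\mathsf M}[y\hat f(X)]\le\sqrt{hT}\,5^{-h/4}.\tag{10}$$

**Passing to a finite family.** Let $\mathsf R$ be the law of $T+1$ samples with features from $Q$ and independent uniform labels. Let $Z_w$ be the density of $(P^w)^{T+1}$ with respect to $\mathsf R$, multiplied by the indicator that all $u_i$ lie in $G_w$. On that event, $P^w$ and $P^{\tilde w}$ give the same density and $\|\xi(u_i)\|^2\le4h$. The second moment of a Gaussian likelihood ratio therefore gives
$$\mathbb E_{\mathsf R}Z_w^2\le e^{4h(T+1)}.$$

Draw $J=\lceil e^{6h(T+1)}\rceil$ independent fields $w_j$, and put $P^j=P^{\tilde w_j}$. Then
$$\Big\|\frac1J\sum_j(P^j)^{T+1}-\mathsf M\Big\|_1\le\frac{T+1}J\sum_j\varepsilon_{w_j}+\Big\|\frac1J\sum_jZ_{w_j}-\mathbb E_wZ_w\Big\|_{L^1(\mathsf R)}+(T+1)\,\mathbb E\varepsilon_w.$$
The right side is a measurable function of the fields and does not depend on the chosen extensions. By (8) and the second moment bound, its expectation is at most $C(T+1)e^{-ch}+e^{-h(T+1)}$.

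Fix fields for which the right side is at most this value. That choice also bounds the average of the $\varepsilon_{w_j}$. For small $c_1$ and large $h_0$, (9) gives (b) and (10) gives (c). ∎

### B.4 Proof of Theorem 4.4

**Upper bound.** We may assume $\gamma\sqrt{\kappa\log d/\log m}\le1$, which implies $\gamma\sqrt\kappa\le d^{1/4}$. Apply Theorem 4.2 with $\beta=0$ and $\delta=1/m$.

Since $K\le m^{1/4}$, we have $\frac14\log m\le\Lambda\le2\log m$. Hence $\omega_N\le C\sqrt{\log d/\log m}$. Use (7) with $\epsilon=d^{-1/4}$. Then $M'\le K(5d^{5/4})^d$, so for $n\ge d^{2d}$ and large $d$,
$$u_n\le4\gamma\alpha+7d^{-1/4}.$$
The term $d^{-1/4}$, the two sampling terms and $\delta$ are each at most $C/\sqrt{\log m}$. Since $\gamma\sqrt\kappa\ge1$, the upper bound follows.

**The cost of few labels.** Normalize $\kappa=1$, so that $\gamma\ge1$. Take $P_{0,X}=P_{1,X}=\mathcal N(0,I_d)$. Let $k$ be the smallest even integer with $k\ge8\log m/\log d$. For large $d$,
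$$k\le10\log m/\log d\le\sqrt d/2.$$

Write $\bar x=x/\|x\|$ and let $\xi(x)=\langle\Gamma,\bar x^{\otimes k}\rangle$, where the tensor $\Gamma$ has independent standard Gaussian entries. This process has covariance $\langle\bar x,\bar x'\rangle^k$. Generate labels by $y=\mathrm{sign}(\xi(X)+\zeta)$, with fresh standard Gaussian noise $\zeta$. The unlabeled data is independent of $\Gamma$.

Give the learner the real values $\xi(X_i)+\zeta_i$. For independent Gaussian points,
$$\mathbb E\langle\bar X,\bar X_1\rangle^{2k}\le(2k/d)^k\le d^{-k/2}\le m^{-4}.$$
By Auxiliary Lemma 2, the conditional mean $b$ of $\xi(X)$ satisfies $\mathbb Eb^2\le m^{-3}$. The conditional variance of $\xi(X)+\zeta$ is at least one, so the conditional mean of $y$ has absolute value at most $|b|$. Thus every learner satisfies
$$\mathbb E[y\hat f(X)]\le m^{-3/2}.\tag{11}$$

We now construct a good robust classifier. Let $H(x)=\mathbb E[y\mid X=x,\Gamma]$. Choose $\theta\in(0,1)$ with $\theta/\sqrt{1-\theta^2}=\sqrt{8k}$, and set
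$$F(x)=\mathbb E_ZH\big(\theta x+\sqrt{1-\theta^2}\,Z\big),\qquad Z\sim\mathcal N(0,I_d).$$
Differentiating the Gaussian kernel shows that $F$ is $\sqrt{8k}$-Lipschitz.

Put $X'=\theta X+\sqrt{1-\theta^2}Z$. Then $\|\bar X-\bar X'\|\le2\|Z\|/(\sqrt{8k}\|X\|)$, and therefore
$$1-\mathbb E\langle\bar X,\bar X'\rangle\le\frac{d}{4k(d-2)}\le\frac1{2k}.$$
Since $k$ is even, the arcsine formula for Gaussian signs and Jensen's inequality give
$$\mathbb E[yF(X)]=\frac2\pi\,\mathbb E\arcsin\frac{\langle\bar X,\bar X'\rangle^k}2\ge\frac1\pi\Big(1-\frac1{2k}\Big)^k\ge\frac1{2\pi}.$$

Let $\lambda_0=\min\{1,\gamma/\sqrt{2k}\}\ge d^{-1/4}$. The classifier $\lambda_0F$ is $2\gamma$-Lipschitz, so its robust risk equals its error. The learner's robust risk is at least its error. With (11), we obtain
$$\mathcal E(m,n,\alpha)\ge\frac12\Big(\frac{\lambda_0}{2\pi}-m^{-3/2}\Big)\ge c\min\Big\{1,\gamma\sqrt{\frac{\kappa\log d}{\log m}}\Big\}.\tag{12}$$

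**The cost of the shift.** Now normalize $\kappa=9$, so that $\gamma\ge1/3$, and suppose $\alpha>0$. Apply Lemma B.1 with $h=\lfloor d/2\rfloor$, $T=m$ and $a=\min\{1/L,\alpha/2\}$. Take $P_0=P^j$ for a uniform $j$, and $P_{1,X}=Q$.

The unlabeled data is independent of $j$, so parts (b) and (c) give
$$\mathcal E(m,n,\alpha)\ge c\min\{1,\gamma\alpha\}-e^{-c_1h}.$$
By (12), $\mathcal E\ge cd^{-1/4}\ge e^{-c_1h}$ for large $d$. Hence $2\mathcal E\ge c\min\{1,\gamma\alpha\}$. Combining this with (12) proves the lower bound. ∎

### B.5 Proof of Theorem 4.5

Normalize $\kappa=9$. Apply Lemma B.1 with $a=1/L$ and $h=\lceil c_1^{-1}\log T\rceil$. For suitable constants in the theorem, $h\ge h_0$ and $2h\le d$. Take $\mathcal H=\{f_1,\dots,f_J\}$, so that $\log|\mathcal H|\le CT\log T$.

A learner with $m+n\le T$ can be simulated from $T$ labeled samples. Averaged over $j$, its robust risk exceeds that of $f_j$ by at least $\lambda/4-1/(2T)$. Since $\gamma\ge1/3$, we have $\lambda\ge1/(72L)$. The excess is therefore at least a universal constant once $T\ge T_0$. ∎

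### B.6 Proof of Theorem 4.6

Let $J=\lfloor e^{d/16}\rfloor$. There are unit vectors $z_1,\dots,z_J$ with pairwise inner products at most $1/2$. Indeed, a pair of normalized random sign vectors violates this condition with probability at most $e^{-d/8}$. Let $\mu$ be the law of $tz_j$, with $j$ uniform on $\{1,\dots,J\}$ and $t$ uniform on $[0,1]$.

For smooth $\psi$,
$$\big(\psi(tz_j)-\psi(0)\big)^2\le\int_0^1\|\nabla\psi(sz_j)\|^2\,ds.$$
Averaging over $t$ and $j$ proves the Poincaré inequality with constant $1$.

Bobkov et al. (2001, Section 5) show that a Poincaré inequality bounds the transport cost for $\min\{\|x-x'\|^2,\|x-x'\|\}$ by a multiple of $\mathrm{KL}(\nu\|\mu)$. The multiple depends only on the Poincaré constant. This extends to singular $\mu$ by convolving both measures with $\mathcal N(0,s^2I)$ and letting $s\to0$. Our support has diameter at most $2$, so (2) follows.

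Give the $j$th segment an independent uniform label $\sigma_j$. For $i\ne j$,
$$\|tz_i-t'z_j\|^2\ge t^2+t'^2-tt'\ge(t+t')^2/4.$$
Thus $f(tz_j)=\sigma_jt$ is $2$-Lipschitz and extends to a $2$-Lipschitz classifier. For $\gamma\ge1$, its robust risk is $1/4$.

The learner sees at most $m\le J/4$ segments, and its expected error on every other segment is $1/2$. Its expected robust risk is therefore at least $3/8$. ∎
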